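# Interleaving Is Necessary: Tight Bounds on Alternating Public and Private Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) convex optimization assisted by public data from a shifted distribution. Such data are usually consumed once, before private training. Jiang, Sharma, Wu and Joshi proposed interleaving the two sources instead. We prove that interleaving is necessary, and we determine how much is needed.

Consider first-order methods with private iterates and a polynomial, dimension-free budget of samples and gradient evaluations. Reaching excess risk $\alpha$ takes $\widetilde\Theta(\alpha^{-1/3})$ alternations for smooth losses and $\widetilde\Theta(\alpha^{-2/3})$ for Lipschitz losses. The lower bound holds under $(\epsilon,\delta)$-DP, with unlimited computation, and with a density ratio of at most 2 between the private and public distributions. In particular, pre-training followed by private fine-tuning needs either an exponential budget or a private sample growing like $\sqrt d$. The matching algorithm learns a reweighting of the public data while it optimizes.

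## 1 Introduction

Differential privacy [2] limits what a trained model reveals about any one record, and in high dimension it is expensive. We consider the convex problem

$$
\min_{x\in\mathcal W\subset\mathbb R^d}\Big\{F(x)=\mathbb E_{z\sim P}f_z(x)\Big\},\tag{1}
$$

given $n$ private records from $P$. The optimal excess risk contains a term of order $\sqrt d/(n\epsilon)$ [3]. The usual remedy is to pre-train on public records, drawn from another distribution $Q$, and then fine-tune privately.

Jiang, Sharma, Wu and Joshi [1] compare three schedules for shuffled gradient methods: public data first (*Pub-Priv*), private data first (*Priv-Pub*), and both in every epoch (*Interleaved*). They favor the third, on the evidence of experiments and upper bounds for three particular algorithms. That evidence does not exclude a better sequential method, which raises our first question:

> *Can interleaving achieve something that no sequential schedule can?*

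**Separating the Schedules.** It can, even for smooth convex losses. We construct problems in which public gradients reveal many directions without indicating which one is useful. Private gradients identify the useful direction, but privacy prevents them from revealing the next one. A method must therefore keep returning to both sources.

Each return may mean moving a model into or out of a protected environment. This leads to our second question:

> *How many alternations are needed to reach a given accuracy?*

**Our Contributions:**

1. **Lower bound.** For $G$-Lipschitz, $L$-smooth losses on a domain of radius $R$, with $\mathrm{KL}(P\|Q)\le\kappa\le1$, excess risk $\alpha$ requires
$$
\min\Big\{(\kappa LR^2/\alpha)^{1/3},\ (\kappa GR/\alpha)^{2/3}\Big\}\tag{2}
$$
alternations in high dimension, up to a logarithmic factor (Theorem 3.1).
2. **Matching algorithm.** Up to logarithms, (2) also suffices, with no error floor caused by the shift (Theorem 4.2). Taking one step of an optimal gradient method per alternation would give the larger exponents $1/2$ and $2$.
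3. **The role of private iterates.** If only the output must be private, one private phase followed by one public phase suffices (Proposition 4.3). So this hypothesis of the lower bound cannot be dropped.

### 1.1 Related Work

**Using Public Data.** When $Q=P$, combining the sources gives essentially no worst-case gain over naive baselines [4, 5]. The same holds for Gaussian parameter shifts [6]. Block et al. [7] obtain positive results under a bounded density ratio, the assumption we adopt. Ganesh et al. [8] give a non-convex problem on which pre-training and fine-tuning together beat either source alone. Public and private gradients are mixed in [1, 9, 10]. To our knowledge, no earlier result shows that a growing number of alternations is necessary.

**Round Lower Bounds.** Our instance places the chain functions of [11, 12] on a tree. Pointer chasing on trees separates levels of interaction in local privacy [13]. Menart and Nikolov [14] use privacy to slow the discovery of hidden directions. We hide directions by a Gaussian version of fingerprinting [15].

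**Surrogate Objectives and Reweighting.** Our algorithm borrows linearly corrected surrogates [16, 17], projection onto public gradients [18], and level-method cuts [19]. It also uses private multiplicative weights [20], applied to convex optimization in [21], with the update of [22]. The new step is to feed that update nonnegative linearization errors, and to pay for all unsuccessful rounds from one entropy budget.

## 2 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for projection, and $t_+=\max\{t,0\}$. The domain is closed and convex, with $0\in\mathcal W\subseteq\mathrm{Ball}(0,R)$, and $x^*$ solves (1). The *tangent* of $f_z$ at $y$ is $x\mapsto f_z(y)+\langle\nabla f_z(y),x-y\rangle$. The private dataset is $D\sim P^n$ and the public dataset is $S\sim Q^m$.

**Definition 2.1 (Differential Privacy [2]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all events $E$ and all $D,D'$ differing in one record.

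**Assumption 2.2 (Losses).** On $\mathcal W$, each $f_z$ is convex, $\|\nabla f_z\|\le G$, and $\nabla f_z$ is $L$-Lipschitz. We allow $L=\infty$, in which case $\nabla f_z$ is a fixed choice of subgradient.

**Assumption 2.3 (Dissimilarity).** The density ratio $w^*=dP/dQ$ is at most $B$, and $\mathrm{KL}(P\|Q)\le\kappa$.

The ratio $w^*$ is unknown, and one may always take $\kappa\le\log B$. Losses are black boxes. A *query* names a record $z$ of $D$ or $S$ and a point $x\in\mathcal W$. It returns $f_z(x)$ and $\nabla f_z(x)$ exactly.

**Definition 2.4 (Rounds and Private Iterates).** A *$K$-round method* is a randomized algorithm whose queries form $K$ consecutive rounds. Each round is a phase of adaptive public queries followed by a phase of adaptive private queries, and either phase may be empty.

The method has *$(\epsilon,\delta)$-private iterates* if, for each fixed $S$, its sequence of query points together with its output $x_{\rm out}$ is $(\epsilon,\delta)$-DP in $D$. This is required for all datasets satisfying Assumption 2.2.

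Time and memory are unlimited, and the method may store exact private gradients. *Pub-Priv* has one round and *Priv-Pub* has two.

The definition covers DP-SGD and its shuffled, preconditioned and correlated-noise variants, provided their iterates stay in $\mathcal W$. With the same proviso it covers the methods of [1]. Those protect only the last iterate, but they perturb every private gradient. For $\epsilon\le1$, composition makes their whole trajectory $(O(n),\delta)$-DP, and our lower bound permits so large a parameter.

## 3 The Necessity of Interleaving

**Theorem 3.1 (Lower Bound).** There are universal constants $C,c_0>0$ with the following property. Let $\mathcal W=\mathrm{Ball}(0,R)$, $\kappa\in(0,1]$, $\delta\le1/(8n)$ and $M\ge\max\{2,n,m,K\}$. Let $N$ be an integer such that

$$
N\ge CK\log M,\qquad d\ge C(1+\epsilon)n^2N^7 .
$$

Take any $K$-round method with at most $M$ queries and $(\epsilon,\delta)$-private iterates. Then there are $P,Q$ satisfying Assumptions 2.2 and 2.3, with $B=2$, for which

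$$
\mathbb EF(x_{\rm out})-F(x^*)\ \ge\ c_0\,\kappa\min\Big\{\frac{LR^2}{N^3},\ \frac{GR}{N^{3/2}}\Big\}.
$$

If $n\ge CN^2/\kappa$, the same conclusion holds for the empirical excess risk on $D$.

**The Hard Instance.** Each node of a binary tree of depth $N$ carries a random direction. A good solution must use the directions along one secret path. A query aligned with a node's direction exposes the directions of its children.

Each record also votes for a child at every node of one level. Public votes are uniform, while private votes follow the secret at nodes on the path. A public phase must guess the path, so it advances only $O(\log M)$ levels. A private phase can read votes near the explored nodes but cannot move along a new direction. Appendix B gives the proof.

Taking $N$ to be a small multiple of $\alpha^{-1/3}$ gives the separation.

**Corollary 3.2 (Sequential Schedules).** Let $G=L=R=1$, $B=2$, $\epsilon\le1$ and $\delta\le1/(8n)$. Suppose a method with private iterates and $O(1)$ rounds guarantees excess risk $\alpha$. Then either its budget $M$ of samples and queries is $\exp(\Omega(\alpha^{-1/3}))$, or $n=\Omega(\alpha^{7/6}\sqrt d)$.

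## 4 Leveraging Public Data in Few Rounds

### 4.1 Algorithm

The core routine minimizes $F+\psi$ over a closed convex set $\mathcal X\subseteq\mathcal W$, where $\psi$ is a known convex function. Let $H$ bound the amount by which a loss can exceed, on $\mathcal X$, its tangent at a point of $\mathcal X$.

A *minorant* is a rule $z\mapsto\ell_z$ that forms a convex combination of tangents of $f_z$ at finitely many known points of $\mathcal X$. The coefficients may depend on those tangents. Thus $0\le f_z-\ell_z\le H$ on $\mathcal X$. Put

$$
\ell_P=\mathbb E_P\ell_z,\qquad \mathrm{LB}(\ell)=\min_{\mathcal X}(\psi+\ell_P).
$$

The routine also keeps a weight function $w$ on records. It starts at $w\equiv1$ and is **retained between calls**. All expectations are estimated from fresh batches (Appendix C.1), and tildes denote estimates.

**Algorithm 1 (Reweighted Interleaving).** Input: $\mathcal X$, $\psi$, $H$ and an accuracy $\beta$.

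1. Let $\ell_z$ be the tangent at an arbitrary point of $\mathcal X$. Estimate $\ell_P$.
2. *Public phase.* Run projected subgradient descent over $\mathcal X$ on the surrogate
$$\psi+\ell_P+\mathbb E_Q[w(z)(f_z-\ell_z)].$$
Let $\hat x$ be the average iterate. Let $\ell'_z$ be the average of the tangents of $f_z$ at the iterates.
3. *Private phase.* Run projected subgradient descent over $\mathcal X$ on $\psi+\mathbb E_P\max\{\ell_z,\ell'_z\}$. Let $x'$ be the average iterate. Let $\ell''_z$ be the average, over the iterates, of whichever of $\ell_z,\ell'_z$ is larger there. Estimate $F(\hat x)$ and $\ell''_P$, and from them
$$\Gamma=\psi(\hat x)+F(\hat x)-\mathrm{LB}(\ell),\qquad \Lambda=\mathrm{LB}(\ell'')-\mathrm{LB}(\ell).$$
4. If $\widetilde\Gamma\le0.99\beta$, return $(\hat x,\ell)$.
5. If $\widetilde\Lambda\ge\widetilde\Gamma/6$, set $\ell\leftarrow\ell''$. Otherwise set
$$w(z)\leftarrow\min\Big\{B,\ w(z)\Big(1+\frac{(f_z-\ell_z)(\hat x)-(\ell'_z-\ell_z)_+(x')}{2H}\Big)\Big\}.$$
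Return to step 2.

### 4.2 Convergence

We measure the error of the weights by

$$
\Psi(w)=\mathbb E_Q\big[w^*\log(w^*/w)-w^*+w\big]\ge0 ,
$$

which starts at $\mathrm{KL}(P\|Q)\le\kappa$. A round that does not terminate either raises the lower bound substantially or reduces $\Psi$.

**Lemma 4.1 (One Call).** If its estimates are accurate in the sense of Appendix C.2, Algorithm 1 returns $(\hat x,\ell)$ with $\psi(\hat x)+F(\hat x)\le\mathrm{LB}(\ell)+\beta$. The number of rounds is at most

$$
O\big(\log(2+H/\beta)\big)+\frac{10H}{\beta}\big(\Psi_{\rm before}-\Psi_{\rm after}\big).
$$

The second term telescopes across calls with the same ratio $H/\beta$. More local calls have a smaller ratio, but more of them are needed. Balancing the two costs gives the exponents in (2).

**Theorem 4.2 (Upper Bound).** Let $\epsilon,\delta\in(0,1)$ and $0<\alpha\le GR$. Under Assumptions 2.2 and 2.3, there is a method with $(\epsilon,\delta)$-private iterates and expected excess risk at most $\alpha$ that uses

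$$
K=O\Big(\Big(1+\min\big\{(\kappa LR^2/\alpha)^{1/3},(\kappa GR/\alpha)^{2/3}\big\}\Big)\log^2\frac{2BGR}{\alpha}\Big)
$$

rounds. Its sample sizes and number of queries are polynomial in $B$, $GR/\alpha$, $1/\epsilon$ and $\log(1/\delta)$. They do not depend on $d$.

Both results are proved in Appendix C.

### 4.3 Excess Risk Comparison

The table gives worst-case excess risks in high dimension, for $G=R=\kappa=1$, $B=2$ and budget $M$.

| Schedule | Smooth ($L=1$) | Lipschitz ($L=\infty$) |
|---|---|---|
| One source, *Pub-Priv* or *Priv-Pub* | $\Omega((\log M)^{-3})$ | $\Omega((\log M)^{-3/2})$ |
| Any $K$-round method | $\Omega((K\log M)^{-3})$ | $\Omega((K\log M)^{-3/2})$ |
| Theorem 4.2, with $M=\mathrm{poly}(K)$ | $\widetilde O(K^{-3})$ | $\widetilde O(K^{-3/2})$ |

The lower bounds depend on the iterates being private, as the next result shows. Its proof is in Appendix D.

**Proposition 4.3 (Unprotected Iterates).** In the setting of Theorem 4.2, suppose only the output must be $(\epsilon,\delta)$-DP. Then one private phase followed by one public phase achieves excess risk $\alpha$ with a polynomial, dimension-free budget.

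## 5 Conclusion

For first-order methods with private iterates, the schedule determines whether shifted public data can overcome the cost of dimension. Sequential schedules can be exponentially more expensive than interleaved ones. Up to logarithms, (2) is the number of alternations required.

## References

[1] S. Jiang, P. Sharma, Z. S. Wu, G. Joshi. Improving the convergence of private shuffled gradient methods with public data. arXiv:2502.03652.

[2] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[3] R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS 2019.

[4] E. Ullah, M. Menart, R. Bassily, C. Guzmán, R. Arora. Public-data assisted private stochastic optimization: power and limitations. arXiv:2403.03856.

[5] A. Lowy, Z. Li, T. Huang, M. Razaviyayn. Optimal differentially private model training with public data. arXiv:2306.15056.

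[6] A. Setlur, P. Thaker, J. Ullman. Lower bounds for public-private learning under distribution shift. arXiv:2507.17895.

[7] A. Block, M. Bun, R. Desai, A. Shetty, S. Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483.

[8] A. Ganesh et al. Why is public pretraining necessary for private model training? ICML 2023.

[9] E. Amid et al. Public data-assisted mirror descent for private model training. ICML 2022.

[10] R. Liu et al. Coupling public and private gradient provably helps optimization. arXiv:2310.01304.

[11] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.

[12] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS 2016.

[13] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS 2019.

[14] M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. Preprint, 2025.

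[15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[16] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML 2014.

[17] B. Woodworth, K. Mishchenko, F. Bach. Two losses are better than one. ICML 2023.

[18] Y. Zhou, Z. S. Wu, A. Banerjee. Bypassing the ambient dimension. ICLR 2021.

[19] C. Lemaréchal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. *Mathematical Programming*, 1995.

[20] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[21] B. Ghazi et al. On convex optimization with semi-sensitive features. COLT 2024.

[22] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[23] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS 2011.

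[24] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT 2009.

## Appendix A: Limitations

The lower bound is a worst-case oracle bound, and its records have descriptions exponential in $N$. The upper bound concerns population risk and uses statistics richer than averaged gradients. Its sample sizes are not optimized, and we have not tested it experimentally.

We use none of the risk bounds of [1]. The proof of the lemma titled "Additional Error" there bounds the Jacobian of an epoch's last iterate with respect to each noise vector by $n\eta^2L$, where $\eta$ is the step size. For the last noise vector that Jacobian is $-\eta I$, whose norm is larger at the permitted step sizes.

## Appendix B: Proof of Theorem 3.1

**Notation.** Rescale so that $R=1$. We may assume $L<\infty$, because replacing $L$ by $\min\{L,GN^{3/2}\}$ leaves the bound unchanged. Put

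$$
a=\frac1{2\sqrt N},\qquad \gamma=\frac a{4N},\qquad h(t)=\int_0^t\min\{Ls/9,\ G/3\}\,ds ,
$$

so that $\gamma^{-2}=64N^3$.

A probability is *negligible* if it is at most $e^{-C'N}$, where $C'$ can be made arbitrarily large by increasing $C$. Since $M\le e^{N/C}$, a union of $2^{O(N)}M^{O(1)}$ negligible events is negligible.

**Roadmap.** Section B.1 builds the instance. Section B.2 shows that only public queries uncover directions. Section B.3 limits the progress of each public phase, and Section B.4 concludes.

### B.1 The Instance

The nodes are the strings $\nu\in\{\pm1\}^j$ of depth $0\le j<N$. A non-root node has parent $\nu^-$ and last symbol $s_\nu$. Independently draw a uniform $b\in\{\pm1\}^N$ and a vector $u_\nu\sim\mathcal N(0,I/d)$ for each node. The secret path consists of the nodes $\pi_j=(b_1,\dots,b_j)$.

Given $(b,u)$, a record from $Q$ has these independent components:

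- a flag, set with probability $\kappa$;
- a uniform level $j\in\{0,\dots,N-1\}$;
- for each node, a uniform sign $c_\nu$ and a vector $v_\nu=u_\nu+\xi_\nu$, where $\xi_\nu\sim\mathcal N(0,I/d)$.

A record from $P$ is drawn in the same way, except that, if it is flagged, $c_{\pi_j}$ is overwritten with $b_{j+1}$. Hence $dP/dQ\le2$ and $\mathrm{KL}(P\|Q)=\kappa\log2$.

A record is *regular* if $\|v_\nu\|^2\le5/2$ and $|\langle v_\nu,v_\mu\rangle|\le\gamma^2/200$ for all $\nu\ne\mu$. Define

$$
\rho_\nu(x)=s_\nu\langle v_{\nu^-},x\rangle-c_\nu\langle v_\nu,x\rangle-\gamma ,
$$

with the first term replaced by $a$ at the root. A flagged regular record of level $j$ has loss

$$
f_z(x)=h\Big(\Big(\sum_{\nu\text{ of depth }j}\rho_\nu(x)_+^2\Big)^{1/2}\Big).
$$

Every other record has loss $0$.

For a record and a point $x$, call $\nu$ *heavy* if $|\langle v_\nu,x\rangle|>\gamma/2$, and *active* if $\rho_\nu(x)>0$. Only active terms contribute to the value and gradient. A non-root node can be active only if it or its parent is heavy.

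**Lemma B.1.** A regular record has at most $12/\gamma^2$ heavy nodes at any $x\in\mathcal W$. Every record satisfies Assumption 2.2 and $0\le f_z\le h(4)$.

*Proof.* By Gershgorin's theorem, any $100/\gamma^2$ vectors of a regular record satisfy $\sum\langle v_\nu,y\rangle^2\le3\|y\|^2$ for all $y$. This gives the first claim.

Each heavy node accounts for at most two active nodes of depth $j$. So the terms active at either of two given points involve at most $96/\gamma^2$ vectors. Let $T$ be the linear part of these terms. Grouping siblings and using
$$(p\pm y_1)^2+(p\pm y_2)^2\le3(p^2+y_1^2+y_2^2)$$
gives $\|T\|^2\le9$.

The function $\rho\mapsto h(\|\rho_+\|)$ is the Moreau envelope of $G/3$ times the distance to the nonpositive orthant. It is convex, $(G/3)$-Lipschitz and $(L/9)$-smooth. The chain rule at the two points now gives Assumption 2.2. Finally, $\|\rho_+\|\le3+a\le4$. ∎

Call a record *typical* if all inner products among the $u_\nu$ and its own $\xi_\nu$, including squared norms, are within $\gamma^2/800$ of their means. By Bernstein's inequality this fails with probability at most $2^{O(N)}e^{-\Omega(d\gamma^4)}$, which is negligible. Typical records are regular.

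**Lemma B.2.**

(a) $\mathbb E_{b,u}\min F\le\kappa h(2\gamma)/16$.

(b) Outside a negligible set of $u$, every $x\in\mathcal W$ with $|\langle u_{\pi_{N-1}},x\rangle|\le\gamma$ has $F(x)\ge\kappa h(2\gamma)/4$.

*Proof.* (a) Let $x^\circ=a\sum_{j=0}^{N-1}b_{j+1}u_{\pi_j}$, and take a typical flagged record from $P$. Then $\|x^\circ\|\le1$. Moreover, $\langle v_\nu,x^\circ\rangle$ is within $\gamma/2$ of $ab_{i+1}$ if $\nu=\pi_i$, and within $\gamma/2$ of $0$ off the path.

At the record's level, the first two terms of $\rho_\nu(x^\circ)$ therefore sum, up to error $\gamma$, to $-a$ at the sibling of the path node and to $0$ elsewhere. No term is active, so $f_z(x^\circ)=0$.

It follows that $\mathbb EF(\Pi_{\mathcal W}x^\circ)$ is at most $\kappa h(4)$ times a negligible probability. Now use $h(4)\le(2/\gamma)^2h(2\gamma)$.

(b) By Markov's inequality, outside a negligible set of $u$, a record is regular with conditional probability at least $3/4$. Put $t_{-1}=a$, $t_j=b_{j+1}\langle u_{\pi_j},x\rangle$ and $q_j=t_{j-1}-t_j-\gamma$. Then

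$$
\frac1N\sum_{j=0}^{N-1}q_j=\frac{a-t_{N-1}}N-\gamma\ge2\gamma.\tag{3}
$$

For a flagged level-$j$ record from $P$, the value $\rho_{\pi_j}(x)$ is $q_j$ plus a centered Gaussian. With probability at least $1/4$, the record is regular and this Gaussian is nonnegative. Jensen's inequality gives

$$
F(x)\ge\frac\kappa{4N}\sum_jh\big((q_j)_+\big)\ge\frac\kappa4h(2\gamma).\qquad∎
$$

### B.2 Privacy Prevents Jumps

The *points* of a run are its query points followed by its output. Initially only the root is *open*. A public query to a regular record opens the children of every node that is heavy for that query. By Lemma B.1, any run opens at most $M'=25M/\gamma^2$ nodes.

A point $x$ is a *jump* if some node $\nu$ that is not yet open either has $|\langle u_\nu,x\rangle|>\gamma/2$ or is heavy at $x$ for some record of $D\cup S$. Until the first jump, the parent of every open non-root node is open.

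**Lemma B.3.** The probability of a jump is at most $n\delta$ plus a negligible amount.

*Proof.* Write $\xi^i_\nu$ for the noise of private record $i$ and $\xi^p_\nu$ for that of public record $p$. We may assume that all sampled records are regular.

*Step 1: private noise.* We claim that, except with probability $n\delta$ plus a negligible amount,

$$
|\langle x,\xi^i_\nu\rangle|\le\frac\gamma{8n}\quad\text{for all points }x,\text{ all }i\text{ and all }\nu.\tag{4}
$$

Fix $i$ and resample the noise of record $i$, obtaining a neighboring dataset. The points of the run on that dataset are independent of the original $\xi^i$. They violate (4) for this $i$ with probability at most
$$p_0=2^{N+1}(M+1)e^{-d\gamma^2/(128n^2)}.$$
Apply Definition 2.1 conditionally on $u$ and all the records, and then average. This bounds the corresponding probability in the real run by $e^\epsilon p_0+\delta$. The first term is negligible, and summing over $i$ proves the claim.

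*Step 2: a vector independent of the private records.* Fix a non-root node $\nu$ and set

$$
\zeta_\nu=u_\nu-\sum_{i=1}^n\xi^i_\nu\sim\mathcal N\big(0,(n+1)I/d\big).
$$

Its covariance with each private vector $u_\nu+\xi^i_\nu$ is zero, so it is independent of all these vectors jointly.

Define the *shadow run for $\nu$* by replacing $v_\nu$ with $0$ in every public record, keeping the same private data and random coins. This replacement preserves regularity. The shadow run is independent of $\zeta_\nu$ and of all $\xi^p_\nu$. Hence, except with negligible probability, for every $\nu$ all points $x$ of its shadow run satisfy

$$
|\langle x,\zeta_\nu\rangle|\le\gamma/8,\qquad|\langle x,\xi^p_\nu\rangle|\le\gamma/8\quad\text{for all }p.\tag{5}
$$

*Step 3: the first jump.* Assume (4) and (5). Suppose the first jump of the real run occurs at a point $x$ and a node $\nu$, and consider any earlier public query.

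The parent of $\nu$ was not heavy for that query, since otherwise $\nu$ would have been opened. Neither $\nu$ nor its children were heavy, since they were not open and no jump had occurred. So every term involving $v_\nu$ was inactive, whether or not $v_\nu$ is replaced by $0$.

By induction, the real and shadow runs agree up to and including the point $x$. Now (4) and (5) give $|\langle x,u_\nu\rangle|\le\gamma/4$. They also give $|\langle x,v_\nu\rangle|\le3\gamma/8$ for every sampled record. This contradicts the jump. ∎

### B.3 Progress in One Round

**Lemma B.4.** The probability that no jump occurs and $\pi_{N-1}$ is opened is at most $1/8$.

*Proof.* Let $\Delta=\lfloor N/K\rfloor\ge2$. Let $A_k$ be the event that $\pi_{k\Delta-1}$ is open at the end of public phase $k$, and let $A_0=\emptyset$. Let $D^{[k]}$ be the private dataset with the overwriting performed only at levels $j<k\Delta$. It depends on $b$ only through $b_1,\dots,b_{k\Delta}$.

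Suppose there is no jump and $A_{k-1}$ fails. During the first $k-1$ private phases, neither $\pi_j$ nor its parent is open for any $j\ge(k-1)\Delta$. Neither is heavy, so $\pi_j$ is inactive for both values of its sign. Hence the real run agrees with the run on $D^{[k-1]}$ through public phase $k$.

The latter run is independent of the bits of $b$ after position $(k-1)\Delta$, and it opens at most $M'$ nodes. Therefore

$$
\Pr[\text{no jump},\ A_k\setminus A_{k-1}]\le M'2^{1-\Delta}.
$$

Without a jump, opening $\pi_{N-1}$ implies $A_K$. Using $K\le M$ and $N\le M(\Delta+1)$, the total probability is at most

$$
KM'2^{1-\Delta}\le3200\,M^5(\Delta+1)^32^{-\Delta}.
$$

This is at most $1/8$ for large $C$, because $\Delta\ge C\log M-1$. ∎

### B.4 Completing the Proof

By Lemmas B.3 and B.4, with probability at least $1/2$ there is no jump, $\pi_{N-1}$ stays closed, and none of the exceptional events above occurs. In that case $|\langle u_{\pi_{N-1}},x_{\rm out}\rangle|\le\gamma/2$. Since $F\ge0$, Lemma B.2 yields

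$$
\mathbb E[F(x_{\rm out})-\min F]\ge\frac\kappa{16}h(2\gamma)\ge\frac\kappa{16}\min\Big\{\frac{L\gamma^2}9,\frac{G\gamma}3\Big\}.
$$

Some fixed $(b,u)$ attains at least this average, which proves the population bound.

Now let $n\ge CN^2/\kappa$. Except with negligible probability, all private records are typical and, by a Chernoff bound, each level has at least $\kappa n/(2N)$ flagged records. The empirical risk of $x^\circ$ is then $0$. On the event above, (4) gives $\rho_{\pi_j}(x_{\rm out})\ge q_j-\gamma/4$ for each flagged private record of level $j$. By (3) and Jensen's inequality, the empirical risk of $x_{\rm out}$ is at least $\kappa h(\gamma)/2$. Averaging as before completes the proof. ∎

## Appendix C: Proofs of Lemma 4.1 and Theorem 4.2

### C.1 Estimating Expectations

We query every record at $0$ and subtract a constant, so that $f_z(0)=0$. An affine function $\ell$ is represented by the vector $(\ell(0),R\nabla\ell)$.

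Each expectation we need is the mean of a vector $\phi(z)$ with a known bound $\|\phi\|\le A$, where $A=O(BGR)$ after scaling gradients by $R$. The vector $\phi(z)$, like $w(z)$, is computed by querying $z$ at points already chosen.

**Means under $Q$.** Average over $m_0$ fresh public records. The mean squared error is at most $A^2/m_0$.

**Means under $P$.** Average over $n_0$ fresh private records and add $\mathcal N(0,\sigma^2I)$ noise, with $\sigma=4A\sqrt{\log(2/\delta)}/(n_0\epsilon)$. This is an $(\epsilon,\delta)$-DP Gaussian mechanism [2, Theorem A.1]. Then project onto $V=\mathrm{span}\{\phi(p_1),\dots,\phi(p_{m_0})\}$, where the $p_i$ are fresh public records.

The vector $m_0^{-1}\sum_iw^*(p_i)\phi(p_i)$ lies in $V$, has mean $\mathbb E_P\phi$, and has variance at most $BA^2/m_0$. The mean squared error of our estimate is therefore at most

$$
BA^2/m_0+A^2/n_0+m_0\sigma^2 .
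$$

Choose $m_0$ first and then $n_0$. By Markov's inequality, any inverse-polynomial error and failure probability can be reached with polynomial batch sizes that do not depend on $d$.

**Rounds.** Step 3 queries no new points, because $\ell_z$ and $\ell'_z$ are built from tangents at points already chosen. So the public batches it needs can be queried at the end of step 2, and their answers left unread until used. Steps 2 and 3 thus form one round. Step 1 takes one more.

**Privacy.** Each private record enters at most one Gaussian mechanism. All query points and the output are functions of these releases and the public data. The iterates are therefore $(\epsilon,\delta)$-private for every dataset.

### C.2 One Call

Put $\tau=\beta/100$. Projected subgradient descent on a convex function $g$, with subgradient errors at most $\tau/(4R)$, produces in polynomially many steps iterates $y_1,\dots,y_T$ satisfying

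$$
\frac1T\sum_t\langle\nabla g(y_t),y_t-x\rangle\le\tau\quad\text{for all }x\in\mathcal X .
$$

This is the usual $O(1/\sqrt T)$ regret bound, to which the errors add at most $\tau/2$. Consequently, $g$ at the average iterate is at most $\tau$ plus the average tangent of $g$ evaluated at any $x\in\mathcal X$.

Call the estimates *accurate* if they meet this subgradient tolerance, if $\Gamma$, $\Lambda$ and $F(\hat x)$ are estimated within $\tau$, and if the estimate $\tilde\ell$ of $\ell_P$ is within $\tau$ throughout $\mathcal W$.

*Proof of Lemma 4.1.* Tangents of $\psi$ lie below $\psi$, so steps 2 and 3 give

$$
\big(\psi+\ell_P+\mathbb E_Q[w(f_z-\ell_z)]\big)(\hat x)\le\big(\psi+\ell_P+\mathbb E_Q[w(\ell'_z-\ell_z)]\big)(x')+\tau,\tag{6}
$$

$$
\big(\psi+\ell_P+\mathbb E_P(\ell'_z-\ell_z)_+\big)(x')\le\mathrm{LB}(\ell'')+\tau.\tag{7}
$$

Define $e_1=(f_z-\ell_z)(\hat x)$ and $e_2=(\ell'_z-\ell_z)_+(x')$, which lie in $[0,H]$. Define also the nonnegative numbers

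$$
a_1=(\psi+\ell_P)(\hat x)-\mathrm{LB}(\ell),\qquad a_2=(\psi+\ell_P)(x')-\mathrm{LB}(\ell).
$$

The definition of $\Gamma$, together with (7) and (6), gives

$$
a_1+\mathbb E_Pe_1=\Gamma,\qquad a_2+\mathbb E_Pe_2\le\Lambda+\tau,\qquad\mathbb E_Q[w(e_1-e_2)]\le a_2-a_1+\tau .
$$

Let $w^+$ be the weight produced by the update in step 5. Capping at $B\ge w^*$ cannot increase $\Psi$. Using $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, and $(e_1-e_2)^2\le H(e_1+e_2)$, we obtain

$$
\begin{aligned}
4H\big(\Psi(w)-\Psi(w^+)\big)&\ge4H\,\mathbb E_P\log\Big(1+\frac{e_1-e_2}{2H}\Big)-2\,\mathbb E_Q[w(e_1-e_2)]\\
&\ge\mathbb E_Pe_1-3\,\mathbb E_Pe_2+2a_1-2a_2-2\tau\\
&\ge\Gamma-3\Lambda-5\tau .
\end{aligned}\tag{8}
$$

If the routine returns, then $\Gamma\le\beta$, as required. Otherwise $\Gamma\ge0.98\beta$, and there are two cases.

*The weights change.* Then $\Lambda\le\Gamma/6+7\tau/6$, so the right side of (8) is at least $\Gamma/2-8.5\tau\ge0.4\beta$. Hence $\Psi$ drops by at least $\beta/(10H)$.

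*The minorant changes.* Then $\Lambda\ge\Gamma/6-7\tau/6\ge\Gamma/7$. Consider the deficit $\min_{\mathcal X}(\psi+F)-\mathrm{LB}(\ell)$. It always lies in $[0,H]$ and is at most $\Gamma$. This round reduces it by at least one seventh of its value, and also by at least $0.14\beta$. There are therefore $O(\log(2+H/\beta))$ such rounds. ∎

### C.3 The Outer Loop

Assume for now that all estimates are accurate. We use whichever of the following two schemes corresponds to the smaller term in (2).

**Lipschitz Losses.** Let $r=R\min\{1,(\alpha/(\kappa GR))^{1/3}\}$, $\beta=\alpha/8$ and $y_1=0$. For $k=1,\dots,\lfloor R^2/r^2\rfloor+1$, call Algorithm 1 with

$$
\mathcal X_k=\mathcal W\cap\mathrm{Ball}(y_k,r),\qquad\psi=0,\qquad H=4Gr .
$$

Let $\hat x_k$ be the returned point and $\tilde\ell$ the estimate of the returned $\ell_P$. Set

$$
\mathcal C_k=\{x\in\mathcal W:\tilde\ell(x)\le\min_{\mathcal X_k}\tilde\ell-\beta\}.
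$$

Stop if $\mathcal C_k$ is empty, and otherwise let $y_{k+1}=\Pi_{\mathcal C_k}y_k$.

If $F(\hat x_k)>F(x^*)+3\beta$, then

$$
\tilde\ell(x^*)\le F(x^*)+\tau<\min_{\mathcal X_k}\tilde\ell-2\beta+2\tau ,
$$

so $x^*\in\mathcal C_k$. Since $\mathcal C_k$ is disjoint from $\mathcal X_k$, the projection moves by at least $r$. Thus
$$\|y_{k+1}-x^*\|^2\le\|y_k-x^*\|^2-r^2 .$$

This cannot happen in every call. So the $\hat x_k$ with the smallest estimated value has excess risk at most $3\beta+2\tau\le\alpha/2$. Summing Lemma 4.1 over the calls, the number of rounds is

$$
O\Big(\frac{R^2}{r^2}\log\frac{2GR}\alpha+\frac{\kappa Gr}\alpha\Big)=O\Big(\big(1+(\kappa GR/\alpha)^{2/3}\big)\log\frac{2GR}\alpha\Big).
$$

**Smooth Losses.** Let $\theta=\max\{1,(\kappa LR^2/\alpha)^{1/3}\}$ and $\lambda=\alpha\theta^2/R^2$. Define

$$
F_\lambda(y)=\min_{x\in\mathcal W}\Big\{F(x)+\frac\lambda2\|x-y\|^2\Big\},
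$$

and let $\mathrm{prox}(y)$ be the minimizer. The function $F_\lambda$ is convex and $\lambda$-smooth. Its gradient is $\lambda(y-\mathrm{prox}(y))$, and it attains its minimum $F(x^*)$ at $x^*$.

Suppose a point $x$ is known to be within $r$ of $\mathrm{prox}(y)$. Call Algorithm 1 with

$$
\mathcal X=\mathcal W\cap\mathrm{Ball}(x,r),\qquad\psi=\tfrac\lambda2\|\cdot-y\|^2,\qquad H=2Lr^2,\qquad\beta=\lambda r^2/8 .
$$

By strong convexity, the returned point is within $r/2$ of $\mathrm{prox}(y)$. Starting from $x=0$ and $r=R$, we reach distance $r_0$ in $\lceil\log_2(R/r_0)\rceil$ calls. Every call has $H/\beta=16L/\lambda$.

We now use Proposition 2 of [23]. Let $g$ be convex and $\lambda$-smooth with minimizer $x^*$. Starting from $y_0=x_0$, iterate
$$x_k=y_{k-1}-\frac{\nabla g(y_{k-1})+e_k}{\lambda},\qquad y_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1}),$$
where the $e_k$ are arbitrary errors. Then

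$$
g(x_J)-g(x^*)\le\frac{2\lambda}{(J+1)^2}\Big(\|x_0-x^*\|+\frac2\lambda\sum_{k\le J}k\|e_k\|\Big)^2 .
$$

Apply this to $g=F_\lambda$ with $x_0=0$, $J=\lceil6\theta\rceil$ and $r_0=\min\{R/(2J^2),\alpha/(4G)\}$. Each $x_k$ is our approximation of $\mathrm{prox}(y_{k-1})$, so $\|e_k\|\le\lambda r_0$ and $\|y_k\|\le3R$. The bound is at most $8\lambda R^2/J^2\le\alpha/4$.

Output an $r_0$-approximation of $\mathrm{prox}(x_J)$. Its excess risk is at most $\alpha/4+Gr_0\le\alpha/2$. By Lemma 4.1, the number of rounds is

$$
O\big(J\log(R/r_0)\log(2+L/\lambda)\big)+160\kappa L/\lambda ,
$$

and $\kappa L/\lambda\le\theta$. This scheme is used only when $LR^2/\alpha\le\kappa(GR/\alpha)^2$, and we may take $\kappa\le\log B$. So both logarithms are $O(\log(2BGR/\alpha))$.

**Budget and Failure.** In both schemes, the relative tolerances are inverse-polynomial in $BGR/\alpha$. The numbers of estimates and query points are polynomial in the same quantity. If a run would exceed these bounds or the round bound, we stop it and output $0$.

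Choose the batch sizes so that all estimates are accurate except with total probability $\alpha/(4GR)$. Excess risk never exceeds $2GR$, so its expectation is at most $\alpha$. This proves Theorem 4.2. ∎

## Appendix D: Proof of Proposition 4.3

Rescale so that $G=R=1$, and let $m=\lceil8B/\alpha^2\rceil$.

**Private Phase.** The minimizer of the empirical risk plus $\frac\alpha4\|x\|^2$ has sensitivity $O(1/(\alpha n))$ and expected excess risk at most $\alpha/4+O(1/(\alpha n))$ [24]. Deterministic subgradient descent finds a point $\bar x$ within $1/n$ of it, and $\bar x$ obeys the same bounds.

Release $\tilde x=\bar x+\xi/m$, where $\xi\sim\mathcal N(0,I)$. For a polynomially large $n$ independent of $d$, this release is $(\epsilon,\delta)$-DP and $\mathbb EF(\bar x)-F(x^*)\le\alpha/2$.

**Public Phase.** Start at $x_1=0$. For the public records $p_1,\dots,p_m$, let $g_j=\nabla f_{p_j}(x_j)$ and

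$$
x_{j+1}=\Pi_{\mathcal W}\big(x_j-\langle g_j,x_j-\tilde x\rangle_+\,g_j\big).
$$

Put $s_j=\langle g_j,x_j-\bar x\rangle$ and $e_j=\langle g_j,\xi\rangle/m$, so that the step size is $(s_j-e_j)_+$. Expanding the square in the two cases $s_j>e_j$ and $s_j\le e_j$ gives

$$
\|x_{j+1}-\bar x\|^2\le\|x_j-\bar x\|^2-(s_j)_+^2+e_j^2 .
$$

The iteration sees $\xi$ only through its inner products with the $g_j$. Hence the coordinates of $\xi$ in the successive Gram–Schmidt directions of $g_1,g_2,\dots$ are independent standard Gaussians, and $\mathbb Ee_j^2\le1/m$. Summing over $j$ yields $\sum_j\mathbb E(s_j)_+^2\le2$.

Finally, $p_j$ is independent of $(x_j,\bar x)$. By convexity and Cauchy–Schwarz,

$$
\mathbb E[F(x_j)-F(\bar x)]\le\mathbb E[w^*(p_j)s_j]\le\sqrt{B\,\mathbb E(s_j)_+^2}.
$$

The average of $x_1,\dots,x_m$ therefore has expected excess risk at most $\alpha/2+\sqrt{2B/m}\le\alpha$. It is private because it is a function of $\tilde x$ and the public data. ∎
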